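# Non-uniform hypergraphs below Erdős's bound for Property B

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give every edge $e$ the weight $2^{-|e|}$. The lightest previously known non-2-colorable hypergraphs with all edges of size at least $k$ are, for large $k$, the uniform ones found by Erdős in 1964. We construct examples with two edge sizes and asymptotically half their weight. For $r$ colors and weights $r^{-|e|}$, we obtain weight $O(k^2)$ uniformly in $r$, which removes a factor $\ln r$ from Erdős's bound.

We then characterize when large edges of negligible weight destroy 2-colorability. They can do so for sufficiently many disjoint copies of a hypergraph if and only if it has no random proper coloring under which every set $S$ is monochromatic with probability at most $2^{1-|S|}$. This gives an exact reformulation of the maximum-degree version of non-uniform Property B.

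Finally, for random non-uniform hypergraphs, adversarial edges of exponentially small weight destroy 2-colorability from half of the usual threshold density. We determine the exponent of the required weight, up to an error that vanishes as the minimum edge size grows. For two colors, our gain is a constant factor and does not change the order $k^2$.

## 1. Introduction

Let $\mathcal H=(V,E)$ be a finite hypergraph. A red–blue coloring of $V$ is *proper* if it leaves no edge monochromatic, and $\mathcal H$ has *Property B* if such a coloring exists. We call $\mathcal H$ a *$k$-graph* if all its edges have size $k$, and a *$k^+$-graph* if all have size at least $k$. Its *weight* and *maximum weighted degree* are

$$
w(\mathcal H)=\sum_{e\in E}2^{-|e|},\qquad \Delta(\mathcal H)=\max_{v\in V}\sum_{e\ni v}2^{-|e|}.
$$

These quantities put edges of different sizes on a common scale. For random hypergraphs with bounded edge sizes, that scale is accurate. Ryn and Kozik [14] showed that, when all sizes are large, 2-colorability is lost at weight about $\frac{\ln2}{2}n$, however the weight is divided among the sizes. They also point out, as did Duraj, Gutowski and Kozik [6], that no known worst-case construction profits from non-uniformity.

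In this paper we give constructions that do, and we identify the property that they exploit. Small edges can force certain large sets to be monochromatic far more often than their weight suggests. Adding those sets as edges is then almost free.

### 1.1 Property B and the uniform benchmark

Let $f(k)$ and $\delta(k)$ be the infima of $w(\mathcal H)$ and $\Delta(\mathcal H)$ over non-2-colorable $k^+$-graphs. Erdős and Lovász [8] conjectured that $f(k)\to\infty$. Beck [4] proved this, and Duraj, Gutowski and Kozik [6] obtained $f(k)=\Omega(\log k)$. For $k$-graphs, Radhakrishnan and Srinivasan [13] proved the lower bound $\Omega(\sqrt{k/\log k})$; see also [5].

The benchmark on the other side is the following.

**Theorem 1.1 (Uniform upper bound, Erdős [7]).** *There are non-2-colorable $k$-graphs of weight at most $\left(\frac{e\ln2}{4}+o(1)\right)k^2$.*

For $r$ colors, the same argument gives non-$r$-colorable $k$-graphs with $O(k^2r^k\ln r)$ edges. For $r>k$, Akolzin and Shabanov [3] obtained $O(k^3r^k\ln k)$ edges. In the sparse random setting, Achlioptas and Moore [2] located the 2-colorability threshold of $k$-graphs to leading order, and [14] extends this to mixed sizes.

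### 1.2 Main results

Theorem 3.1 shows that

$$
f(k)\le\left(\frac{e\ln2}{8}+o(1)\right)k^2 .
$$

Theorem 3.2 gives non-$r$-colorable $k^+$-graphs with $\sum_e r^{-|e|}\le(\frac e2+o(1))k^2$. Compared with the two uniform bounds above, this saves a factor of order $\min\{\ln r,\,k\ln k\}$.

The structural result is Theorem 4.2. Call $\mathcal H$ *robust* if it has a random proper coloring under which every nonempty set $S$ is monochromatic with probability at most $2^{1-|S|}$. Disjoint copies of a robust hypergraph stay colorable after adding any edges of total weight below $1/2$. For every other hypergraph, an arbitrarily small weight suffices once there are enough copies.

It follows that $\delta(k)$ is exactly the infimum of $\Delta(\mathcal H)$ over non-robust $k^+$-graphs. Theorem 4.4 is a counterpart for the total weight, with a logarithmic loss. For $k=3$ we deduce that non-uniform hypergraphs need a strictly smaller weighted degree than uniform ones.

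Theorem 5.2 treats the random model of [14] when an adversary may add edges after seeing the instance. The weight that the adversary needs becomes exponentially small above normalized density $\frac{\ln2}{4}$. We determine its exponent asymptotically as the minimum edge size grows. In the algorithmic range of [14], by contrast, the adversary needs weight $\frac12-o(1)$.

These results do not determine the order of $f(k)$ or $\delta(k)$, and we prove no new lower bound on either.

### 1.3 Related techniques

Our constructions use the alteration method. Patching what a random cover misses also underlies the covering codes of Krivelevich, Sudakov and Vu [10] and the Turán systems of Pikhurko [12]. The duality between light fractional covers and spread distributions comes from Talagrand's work on expectation thresholds [16]; see also [9]. Lemma 2.1 is a form of the standard comparison between fractional and integral covers [11], and Lemma 4.1 is a tensor-power argument.

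## 2. Completions and distortion

### 2.1 Two parameters

A *completion* of $\mathcal H$ is a family $\mathcal F$ of nonempty subsets of $V$ such that $\mathcal H\cup\mathcal F$ is not 2-colorable. Write $c(\mathcal H)$ for the least weight of a completion. We allow singletons, which are always monochromatic, so $c(\mathcal H)\le1/2$. Note that a completion of weight less than $2^{-k}$ has only edges of size greater than $k$.

The *distortion* of $\mathcal H$ is

$$
D(\mathcal H)=\min_\mu\ \max_{\emptyset\ne S\subseteq V}\ 2^{|S|-1}\,\mu(S\text{ is monochromatic}),
$$

where $\mu$ ranges over probability distributions on proper colorings. If there is no proper coloring, set $D(\mathcal H)=\infty$. Singletons show that $D(\mathcal H)\ge1$, and $\mathcal H$ is robust exactly when $D(\mathcal H)=1$.

### 2.2 Transfer between the two parameters

Identify colorings with vectors $x\in\{-1,1\}^V$, where $1$ means red. Let $\chi_S(x)=\prod_{v\in S}(1+x_v)$, which is $2^{|S|}$ if $S$ is red and $0$ otherwise.

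A *test* is a convex combination $P=\sum_S\pi_S\chi_S$. Its *score* at $x$ is $\frac12(P(x)+P(-x))$. A product of tests on disjoint vertex sets is again a test.

For nonempty $S$, the score of $\chi_S$ is $2^{|S|-1}$ if $S$ is monochromatic and $0$ otherwise. The empty set has score $1$, as does every singleton. The minimax theorem therefore gives, for colorable $\mathcal H$,

$$
D(\mathcal H)=\max_P\ \min_{x\text{ proper}}\frac{P(x)+P(-x)}2. \tag{1}
$$

The maximum is attained by a test supported on nonempty sets.

**Lemma 2.1 (From tests to edges).** *Let $\mathcal H$ have $n$ vertices. Suppose that a test supported on nonempty sets has score at least $G>0$ at every proper coloring. Then its support contains a completion of weight at most $2n/G$.*

*Proof.* Put $y_S=\pi_S2^{|S|-1}/G$. For every proper coloring, the sum of $y_S$ over its monochromatic sets is at least $1$. Also, $\sum_Sy_S2^{-|S|}=1/(2G)$.

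Select each $S$ independently with probability $\min\{1,2ny_S\}$. A given proper coloring has no selected monochromatic set with probability at most $e^{-2n}$. So the selected family fails to be a completion with probability at most $2^ne^{-2n}<1/2$.

Its expected weight is at most $n/G$. By Markov's inequality, the weight exceeds $2n/G$ with probability at most $1/2$. ∎

**Corollary 2.2.** *For every colorable hypergraph on $n$ vertices,*

$$
\frac1{2D(\mathcal H)}\le c(\mathcal H)\le\frac{2n}{D(\mathcal H)}.
$$

*Proof.* The upper bound follows from (1) and Lemma 2.1. For the lower bound, take an optimal $\mu$ and any completion $\mathcal F$. Then

$$
1\le\sum_{S\in\mathcal F}\mu(S\text{ is monochromatic})\le2D(\mathcal H)\,w(\mathcal F). \qquad ∎
$$

## 3. Benefits of non-uniformity

### 3.1 Two colors

Erdős adds random edges on $n$ vertices until none of the $2^n$ colorings survives. A single surviving coloring can instead be eliminated by an edge of size $n/2$, at cost $2^{-n/2}$. It is therefore enough to stop when about $2^{n/2}$ colorings remain.

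**Theorem 3.1 (Non-uniform upper bounds).** *As $k\to\infty$,*

$$
f(k)\le\left(\frac{e\ln2}{8}+o(1)\right)k^2,\qquad
\delta(k)\le\left(\frac{\ln2}{4}+o(1)\right)k.
$$

*Each bound is given by a hypergraph with two edge sizes, in which the larger edges have total weight at most $2^{-k}$.*

*Proof.* Take $2a$ vertices, where $a\ge k^2/4$. By convexity of binomial coefficients, a uniformly random $k$-set is monochromatic under any fixed coloring with probability at least

$$
p=\frac{2\binom ak}{\binom{2a}k}
=2^{1-k}\prod_{i=0}^{k-1}\left(1-\frac{i}{2a-i}\right)
=2^{1-k}\exp\left(-\frac{k^2}{4a}+O(1/k)\right).
$$

Choose $m=\lceil(a+k+1)\ln2/p\rceil$ such sets independently. The expected number of proper colorings is at most $2^{2a}e^{-pm}\le2^{a-k-1}$. With probability at least $1/2$, there are at most $2^{a-k}$ of them.

For each proper coloring, add one of its monochromatic $a$-sets as an edge. The resulting hypergraph is not 2-colorable, and the new edges have total weight at most $2^{-k}$. The $k$-edges have weight at most

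$$
m2^{-k}=(1+o(1))\,\frac{a\ln2}{2}\,e^{k^2/(4a)}.
$$

Taking $a=\lceil k^2/4\rceil$ proves the first bound.

For the second, take $a=k^3$. The number of chosen $k$-sets containing a given vertex is binomial, with mean

$$
\frac{mk}{2a}=\left(\frac{\ln2}{4}+o(1)\right)k2^k.
$$

By Chebyshev's inequality and a union bound, with probability $1-o(1)$ none of these $2k^3$ numbers exceeds its mean by a factor greater than $1+1/k$. For large $k$, this event and the bound on the number of proper colorings hold together with positive probability. The added edges raise each weighted degree by at most $2^{-k}$. ∎

### 3.2 More colors

With $r$ colors, it is enough to control the largest color class. The gain is now unbounded.

**Theorem 3.2 (A bound independent of the number of colors).** *For every $r\ge2$ and all sufficiently large $k$, there is a non-$r$-colorable $k^+$-graph with at most two edge sizes and*

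$$
\sum_e r^{-|e|}\le\left(\frac e2+o(1)\right)k^2.
$$

*Neither the lower bound on $k$ nor the error term depends on $r$.*

*Proof.* Let $a=\lceil k^2/2\rceil$ and take $ra$ vertices. A random $k$-set lies in a fixed $a$-set with probability

$$
p=\frac{\binom ak}{\binom{ra}k}\ge r^{-k}\prod_{i=0}^{k-1}\left(1-\frac ia\right)=\left(e^{-1}+o(1)\right)r^{-k}.
$$

Choose $m=\lceil a/p\rceil$ random $k$-sets independently. Then add, as an edge, every $a$-set that contains none of them. Every $r$-coloring has a monochromatic $a$-set, and that set is an edge or contains one. So the hypergraph is not $r$-colorable.

The expected weight of the added edges is at most

$$
r^{-a}\binom{ra}{a}e^{-pm}\le r^{-a}(er)^ae^{-a}=1.
$$

Hence some outcome has total weight at most $mr^{-k}+1\le(e+o(1))a$. ∎

## 4. When light edges destroy colorability

In Section 3, the small edges leave very few proper colorings. We now show that much less is needed: any unavoidable excess in the probability of being monochromatic can be amplified. Write $t\mathcal H$ for the disjoint union of $t$ copies of $\mathcal H$.

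### 4.1 Amplification

One cannot simply multiply optimal tests. Some copies may owe their score to red and others to blue, in which case the product has score zero. Mixing each test with a constant resolves this.

**Lemma 4.1 (Distortion grows exponentially).** *If $D(\mathcal H)=D<\infty$, then*

$$
D(t\mathcal H)\ge\left(\frac{D^2}{2D-1}\right)^{t/2}.
$$

*Proof.* Let $P$ attain the maximum in (1). Set $\eta=(D-1)/(2D-1)$ and $R=1-\eta+\eta P$. Then $R$ is a test. Since $P\ge0$, every proper coloring $x$ satisfies

$$
\begin{aligned}
R(x)R(-x)&\ge(1-\eta)^2+\eta(1-\eta)\bigl(P(x)+P(-x)\bigr)\\
&\ge(1-\eta)(1-\eta+2\eta D)=\frac{D^2}{2D-1}.
\end{aligned}
$$

On $t\mathcal H$, use the test $\prod_iR(x^i)$, where $x^i$ is the coloring of the $i$-th copy. By the AM–GM inequality, its score is at least $\prod_i\sqrt{R(x^i)R(-x^i)}$. The claim follows from (1). ∎

**Theorem 4.2 (Dichotomy).** *Let $\mathcal H$ be a 2-colorable hypergraph.*

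1. *If $\mathcal H$ is robust, then $c(t\mathcal H)=1/2$ for every $t\geq1$.*
2. *Otherwise, $c(t\mathcal H)$ tends to zero exponentially fast in $t$.*

*Proof.* Suppose that $\mu$ witnesses robustness. After averaging $\mu$ with its color reversal, every set $S$ is red with probability at most $2^{-|S|}$, and likewise for blue. Coloring the copies independently preserves both inequalities. So $D(t\mathcal H)=1$, and Corollary 2.2 gives the first claim.

If $D=D(\mathcal H)>1$, then $D^2>2D-1$. The second claim follows from Lemma 4.1 and Corollary 2.2. ∎

### 4.2 Maximum degree

Taking copies does not increase degrees, so the dichotomy loses nothing in the local problem.

**Theorem 4.3 (Colorability and robustness have the same degree threshold).** *For every $k\ge2$,*

$$
\delta(k)=\inf\{\Delta(\mathcal H):\mathcal H\text{ is a non-robust }k^+\text{-graph}\}.
$$

*Proof.* A non-colorable hypergraph is not robust, so the right-hand side is at most $\delta(k)$.

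Conversely, let $\mathcal H$ be a colorable, non-robust $k^+$-graph, and let $0<\varepsilon<2^{-k}$. By Theorem 4.2, some $t\mathcal H$ has a completion $\mathcal F$ of weight less than $\varepsilon$. All edges of $\mathcal F$ have size greater than $k$. Thus $t\mathcal H\cup\mathcal F$ is a non-colorable $k^+$-graph with maximum weighted degree at most $\Delta(\mathcal H)+\varepsilon$. ∎

So any degree condition that guarantees one proper coloring of every $k^+$-graph also guarantees a distribution on proper colorings with distortion exactly $1$.

### 4.3 Total weight

For the total weight, we must pay for the copies. Logarithmically many suffice, provided that the new edges are padded to size $k$.

**Theorem 4.4 (From distortion to non-colorability).** *There is an absolute constant $C$ such that, for $k\ge2$, every $k^+$-graph $\mathcal H$ on $n$ vertices with $D(\mathcal H)\ge2$ satisfies*

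$$
f(k)\le C\,w(\mathcal H)\ln n.
$$

*Proof.* We may assume that $\mathcal H$ is colorable. If $w(\mathcal H)<1/4$, then a uniformly random proper coloring has distortion at most $1/(1-2w(\mathcal H))<2$. Hence $w(\mathcal H)\ge1/4$, and in particular $n\ge k$.

Let $t=\lceil C_0\ln n\rceil$ and $G=(4/3)^{t/2}$. Choose the absolute constant $C_0$ so large that

$$
\ln G\ge4\qquad\text{and}\qquad G^{1/16}\ge8(tn+4n^2).
$$

*Case 1: $\ln G>k/2$.* By Lemma 4.1, $D(4t\mathcal H)\ge G^4$. So $4t\mathcal H$ has a completion of weight at most $8tn/G^4\le G^{-2}<2^{-k}$. Its edges have size greater than $k$.

*Case 2: $\ln G\le k/2$.* Let $P$ be a test with score at least $G$ on all proper colorings of $t\mathcal H$. Add $4k^2$ isolated vertices, and let $Q$ be the average of $\chi_S$ over their $k$-subsets. If a coloring $y$ of these vertices has $2k^2(1+\beta)$ red vertices, then

$$
Q(y)\ge\left(1+\beta-\frac1{2k}\right)_+^k,\qquad
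Q(-y)\ge\left(1-\beta-\frac1{2k}\right)_+^k,
$$

where $z_+=\max\{z,0\}$.

The test $\frac12PQ+\frac12Q$ is supported on sets of size at least $k$. Consider a proper coloring $(x,y)$. Reversing all colors if necessary, assume $P(x)\ge G$. The score is then at least $\frac14\bigl(GQ(y)+Q(-y)\bigr)$.

Put $b=\ln G/(4k)$, so that $1/k\le b\le1/8$.

- If $\beta\ge-b$, then $Q(y)\ge(1-3b/2)^k\ge e^{-2bk}=G^{-1/2}$.
- If $\beta<-b$, then $Q(-y)\ge(1+b/2)^k\ge e^{bk/4}=G^{1/16}$.

Either way, the score is at least $G^{1/16}/4$. Lemma 2.1 gives a completion with edges of size at least $k$ and weight at most $8(tn+4k^2)G^{-1/16}\le1$.

In both cases, $f(k)\le4t\,w(\mathcal H)+1\le(4t+4)\,w(\mathcal H)$. ∎

### 4.4 A strict separation for $k=3$

Section 3 compares non-uniform hypergraphs with the best *known* uniform ones. For $k=3$ we can compare them with the true uniform optimum.

A hypergraph is *linear* if any two edges share at most one vertex. A *pairing* is a family of disjoint pairs of vertices such that each edge contains one of the pairs.

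**Proposition 4.5 (Robust linear 3-graphs).** *A linear 3-graph is robust if and only if it has a pairing.*

*Proof.* Given a pairing, color each pair with opposite colors in a uniformly random order. Color the other vertices uniformly, and make all choices independently. This coloring is proper. A set containing a pair is never monochromatic, and any other nonempty set $S$ is monochromatic with probability $2^{1-|S|}$.

If there is no pairing, apply Hall's theorem to two copies of each edge. It gives a subfamily $E'$ whose union $U$ has fewer than $2|E'|$ vertices.

Suppose that $\mu$ witnesses robustness. Sets of size two give $\mathbb E_\mu[x_ux_v]\le0$ for all $u\ne v$. In each properly colored triple, the three pair products sum to $-1$. By linearity, different edges contribute different pairs. Therefore

$$
0\le\mathbb E_\mu\Big(\sum_{v\in U}x_v\Big)^2\le|U|-2|E'|<0,
$$

a contradiction. ∎

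**Corollary 4.6.** *We have $\delta(3)\le1/4$, whereas every non-2-colorable 3-graph has maximum weighted degree at least $3/8$.*

*Proof.* Take the six edges of $K_4$ as vertices and its four stars as hyperedges. This linear 3-graph has $\Delta=1/4$. It has no pairing, since a pairing would need eight vertices. Proposition 4.5 and Theorem 4.3 give $\delta(3)\le1/4$.

Seymour [15] proved that a minimal non-2-colorable hypergraph without isolated vertices has at least as many edges as vertices. In a 3-graph, this forces some vertex to lie in at least three edges. ∎

## 5. Random non-uniform hypergraphs

### 5.1 Half of the threshold

Fix a *density profile*, that is, a finitely supported sequence $(\lambda_k)_{k\ge3}$ of nonnegative numbers. Its *normalized density* is $\lambda=\sum_k\lambda_k$.

Let $\mathcal H_n$ have $n$ vertices and $\lfloor\lambda_k2^kn\rfloor$ distinct, uniformly random $k$-edges, chosen independently for different $k$. The profile stays fixed as $n\to\infty$, and *a.a.s.* means with probability tending to $1$. We use the following result.

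**Theorem 5.1 (Ryn and Kozik [14]).** *For every $\varepsilon>0$ there is $k_0$ with the following property. If $\lambda_k=0$ for all $k<k_0$ and*

$$
\sum_k\frac{\lambda_k}{1-2^{-k}}<(1-\varepsilon)\frac{\ln2}{2},
$$

*then $\mathcal H_n$ is a.a.s. 2-colorable.*

For fixed $0<\beta\le1$, let $c_\beta(\mathcal H_n)$ be the least weight of a completion whose edges have size at most $\beta n$. Set

$$
b=\min\{\beta,1/2\},\qquad \phi=\bigl(2\lambda-(1-b)\ln2\bigr)_+ .
$$

**Theorem 5.2 (The weight needed to destroy colorability).** *Let $\varepsilon>0$.*

1. *For every profile and every $\beta$, a.a.s. $c_\beta(\mathcal H_n)\le e^{-(\phi-\varepsilon)n}$.*
2. *There is $k_0=k_0(\varepsilon)$ such that, if $\lambda_k=0$ for all $k<k_0$ and $\lambda\le\frac{\ln2}{2}-\varepsilon$, then for every $\beta$, a.a.s. $c_\beta(\mathcal H_n)\ge e^{-(\phi+\varepsilon)n}$.*

Without a restriction on edge sizes, $\phi$ becomes positive at $\lambda=\frac{\ln2}{4}$. As $\beta$ decreases from $1/2$ to zero, this point moves up to the usual threshold $\frac{\ln2}{2}$.

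The second part says that eliminating the colorings one at a time is optimal on the exponential scale. To prove it, we must rule out sets that are monochromatic under unexpectedly many proper colorings. Let $Z$ count the proper colorings of $\mathcal H_n$, and let $Z_S$ count those in which $S$ is red.

**Lemma 5.3 (No set is red too often).** *For every $\gamma\in(0,1)$ there is $k_0$ such that the following holds. If $\lambda_k=0$ for all $k<k_0$ and $\gamma\le\lambda\le\frac{\ln2}{2}$, then a.a.s. every $S\subseteq V$ satisfies*

$$
Z_S\le e^{3\gamma n}\max\left\{1,\ 2^{n-|S|}e^{-2\lambda n}\right\},
$$

*and $Z_S=0$ whenever $|S|>(\frac12+\gamma)n$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.2.* Under any fixed coloring, a random $k$-edge is monochromatic with probability at least $2^{1-k}-O(1/n)$. So each coloring is proper with probability at most $e^{-2\lambda n+O(1)}$.

If $\phi=0$, a singleton proves the first part. Otherwise, add one monochromatic set of size $\lfloor bn\rfloor$ for every proper coloring. This completion has expected weight at most

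$$
2^{n-\lfloor bn\rfloor}e^{-2\lambda n+O(1)}=e^{-\phi n+O(1)}.
$$

Markov's inequality proves the first part.

For the second part, put $\gamma=\varepsilon/10$. We first show that a.a.s.

$$
Z\ge e^{(\ln2-2\lambda-3\gamma)n}. \tag{2}
$$

Choose $K\ge k_0$ outside the support of the profile. Add independent random $K$-edges with density $\lambda_K=\frac{\ln2}{2}-\gamma-\lambda>0$. For large $k_0$, the enlarged hypergraph is a.a.s. colorable by Theorem 5.1.

Conditional on $\mathcal H_n$, it is colorable with probability at most $Ze^{-2\lambda_Kn+O(1)}$. If (2) fails, this is at most $e^{-\gamma n+O(1)}$. Hence (2) holds a.a.s.

Now let $\mathcal F$ be a completion with edges of size at most $\beta n$. Every proper coloring has a monochromatic set in $\mathcal F$, so $Z\le2\sum_{S\in\mathcal F}Z_S$. Consequently,

$$
w(\mathcal F)\ge\frac{Z}{2\max_{|S|\le\beta n}2^{|S|}Z_S}. \tag{3}
$$

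If $\lambda<\gamma$, use $2^{|S|}Z_S\le2^n$. Together with (2) and (3), this gives $w(\mathcal F)\ge\frac12e^{-5\gamma n}$, which is enough.

If $\lambda\ge\gamma$, apply Lemma 5.3. Only sets of size at most $(b+\gamma)n$ contribute to the maximum in (3), and for them

$$
2^{|S|}Z_S\le e^{4\gamma n}\max\left\{2^{bn},\ 2^ne^{-2\lambda n}\right\}
=e^{(\ln2-2\lambda+\phi+4\gamma)n}.
$$

By (2) and (3), $w(\mathcal F)\ge\frac12e^{-(\phi+7\gamma)n}\ge e^{-(\phi+\varepsilon)n}$ for large $n$.The events used do not depend on $\mathcal F$, so the bound holds for all completions simultaneously. ∎

### 5.2 The algorithmic range

Let $n$ be even. The AKKT algorithm of Achlioptas, Kim, Krivelevich and Tetali [1] repeatedly selects two uncolored vertices and gives them opposite colors. It may assign the two colors in either order, and we let a fair coin decide.

**Proposition 5.4 (Coloring in pairs has low distortion).** *Suppose that an algorithm adaptively selects pairs of uncolored vertices and colors each pair oppositely, using a fresh fair coin. If it properly colors $\mathcal H$ with probability $\pi>0$, then $D(\mathcal H)\le1/\pi$.*

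*Proof.* Fix $S$. During the execution, let $M=0$ if $S$ has a blue vertex. Otherwise let $M=2^{-u}$, where $u$ is the number of uncolored vertices in $S$.

A selected pair that meets $S$ in at most one vertex preserves $M$ in conditional expectation. A pair inside $S$ sets $M$ to zero. So $M$ is a supermartingale, and $S$ ends up red with probability at most $2^{-|S|}$. The same holds for blue.

Conditioning on success increases these probabilities by a factor of at most $1/\pi$. ∎

Consider the model in which edges appear independently, with $\alpha_k2^kn/k$ edges of size $k$ in expectation. Here $(\alpha_k)_{k\ge5}$ is fixed and finitely supported. Ryn and Kozik [14] proved that AKKT succeeds a.a.s. if

$$
\max_{x\in[0,1]}\ \frac{16}{3}(1-x)^3\sum_k\alpha_k(k-1)(k-2)(k-3)x^{k-4}<1.
$$

Under this condition, the success probability over the coins is a.a.s. $1-o(1)$. Proposition 5.4 and Corollary 2.2 then show that a.a.s. the distortion is $1+o(1)$ and every completion has weight at least $\frac12-o(1)$.

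## 6. Consequences of non-uniformity and open questions

For random edges of large bounded sizes, the total weight determines colorability to leading order. Theorem 5.2 shows that exceptional edges of exponentially small weight break this rule throughout the upper half of the colorable range. The colorings produced by AKKT resist such edges, because coloring in opposite pairs never favors a monochromatic set.

The main open question is whether non-uniformity changes the order of magnitude for two colors. By Theorem 4.4, a bound $f(k)=o(k^2)$ would follow from $k^+$-graphs on $k^{O(1)}$ vertices with weight $o(k^2/\log k)$ and distortion at least $2$. These hypergraphs may themselves be colorable.

For the local problem, even less is required. By Theorem 4.3, $\delta(k)=o(k)$ holds if and only if there are non-robust $k^+$-graphs with maximum weighted degree $o(k)$.

Finally, Theorem 5.2 is precise only on the exponential scale. Is the distortion of $\mathcal H_n$ a.a.s. equal to $1+o(1)$ for every fixed $\lambda<\frac{\ln2}{4}$, once all edge sizes are large enough?

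## Appendix A. Proof of Lemma 5.3

A first-moment bound on $Z_S$ is too weak for a union bound over all $S$. We therefore count tuples of colorings that are far apart, for which being proper is nearly independent.

Let $t=\lceil2/\gamma\rceil$. Call two colorings *separated* if their Hamming distance lies in $[\eta n,(1-\eta)n]$. Choose $0<\eta\le\gamma$ so small that, for large $n$, each coloring fails to be separated from at most $e^{\gamma n}$ colorings. Then choose $k_0$ so that

$$
\gamma(1+\eta/4)^{k_0}\ge2
\qquad\text{and}\qquad
t(1-\eta/2)^{k_0}\le\gamma. \tag{4}
$$

We repeatedly use one fact: $m$ distinct random $k$-sets avoid a fixed family containing a fraction $p$ of all $k$-sets with probability at most $e^{-pm}$.

### A.1 Proper colorings are balanced

Call a coloring *balanced* if both of its classes have size at most $(\frac12+\frac\eta8)n$.

A larger set contains a fraction at least $2^{-k}(1+\eta/4)^k-O(1/n)$ of all $k$-sets. By (4) and $\lambda\ge\gamma$, it contains no edge of $\mathcal H_n$ with probability at most $e^{-2n+O(1)}$.

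A union bound over $2^n$ sets shows that a.a.s. all proper colorings are balanced. This proves the last assertion of the lemma.

### A.2 Separated tuples

Fix $t$ balanced, pairwise separated colorings. If $A$ and $B$ are color classes of two different colorings among them, then $|A\triangle B|\ge\eta n$. Hence

$$
|A\cap B|=\frac{|A|+|B|-|A\triangle B|}{2}\le\left(1-\frac\eta2\right)\frac n2.
$$

So a random $k$-set is monochromatic under both colorings with probability at most $4\cdot2^{-k}(1-\eta/2)^k$.

By Bonferroni's inequality and (4), it is monochromatic under at least one of the $t$ colorings with probability at least

$$
t2^{1-k}-4\binom t2\,2^{-k}(1-\eta/2)^k-O(1/n)
\ \ge\ (1-\gamma)\,t\,2^{1-k}-O(1/n).
$$

Since $2\lambda\le\ln2<1$, all $t$ colorings are proper with probability at most

$$
e^{-2\lambda(1-\gamma)tn+O(1)}\le e^{-(2\lambda-\gamma)tn}
$$

for large $n$.

Let $Y_S$ count the ordered $t$-tuples of balanced, pairwise separated, proper colorings in which $S$ is red. Then

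$$
\mathbb E[Y_S]\le\left(2^{n-|S|}e^{-(2\lambda-\gamma)n}\right)^t.
$$

We have $e^{\gamma tn}\ge e^{2n}$. Markov's inequality and a union bound therefore show that a.a.s., for all $S$,

$$
Y_S\le\left(2^{n-|S|}e^{-(2\lambda-2\gamma)n}\right)^t. \tag{5}
$$

### A.3 From tuples to colorings

Assume that (5) holds and that all proper colorings are balanced.

If $Z_S\ge2te^{\gamma n}$, we can build a separated tuple one coloring at a time, with at least $Z_S/2$ choices at each step. Thus $Y_S\ge(Z_S/2)^t$. Combining this with (5), every $S$ satisfies

$$
Z_S\le\max\left\{2te^{\gamma n},\ 2^{n-|S|+1}e^{-(2\lambda-2\gamma)n}\right\}
\le e^{3\gamma n}\max\left\{1,\ 2^{n-|S|}e^{-2\lambda n}\right\}
$$

for large $n$. ∎
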